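# An Annealed Regularized Algorithm for General Reinforcement Learning with Optimal Uniform Mistake Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning (RL) along a single trajectory in an unknown, history-dependent environment from a countable class, such as the class of all computable environments. A stochastic agent can converge to optimal behavior almost surely in this setting, but to our knowledge no rate was available. We determine the optimal rate. For a discount factor $\gamma\in[1/2,1)$, our algorithm almost surely takes at most
$$\exp\Big((1+o(1))\,\frac{\ln^2(1/\varepsilon)}{8\ln(1/\gamma)}\Big)$$
$\varepsilon$-suboptimal steps as $\varepsilon\to0$, in every environment of the class. A matching lower bound shows that the constant $1/8$ cannot be improved. Polynomial uniform probably approximately correct (Uniform-PAC) guarantees are therefore impossible in general. In contrast, we show that they hold for every finite class, and that $\widetilde O(\sqrt T)$ regret is attainable for every countable class.

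## 1 Introduction

This paper concerns general RL (Hutter, 2005), in which an agent interacts with one environment forever. The environment need not be Markov, need not mix, and cannot be reset. The agent knows only a countable class that contains it. Since this class may consist of all computable environments, the setting is the standard model for asking what a universal learner can guarantee.

| Algorithm | Class | Number of $\varepsilon$-suboptimal steps | Gap tends to 0 |
|---|---|---|---|
| MERL | size $M$ | $\widetilde O(MH\varepsilon^{-2})$, for one input $\varepsilon$ | not guaranteed |
| BayesExp | countable | – | on time average |
| Thompson sampling | countable | – | in mean |
| Inq | countable | finite, no rate | almost surely |
| **Optimistic agent** (Theorem 4.5) | size $M$ | $O(MH\varepsilon^{-2}\ln(4M/\delta))$, all $\varepsilon$ | w.p. $1-\delta$ |
| **ARO** (Corollary 4.3) | countable | $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(8\kappa)\big)$ | almost surely |
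| **Lower bound** (Theorem 4.4) | countable | same exponent as ARO | |

*Table 1: Guarantees for general RL. Values lie in $[0,1]$, $H=1/(1-\gamma)$, and $\kappa=\ln(1/\gamma)$. The earlier algorithms are MERL (Lattimore et al., 2013), BayesExp (Lattimore, 2013), Thompson sampling (Leike et al., 2016), and Inq (Cohen et al., 2019).*

Existing theory has two branches. The first bounds the number of $\varepsilon$-suboptimal steps, but requires a finite or compact class and an accuracy fixed in advance (Lattimore et al., 2013). The second covers all countable classes, but is asymptotic. Its most demanding goal is *strong asymptotic optimality*: the optimality gap of the current step tends to zero almost surely. Deterministic agents cannot achieve this in general (Lattimore & Hutter, 2011). Cohen et al. (2019) constructed a stochastic agent that does, without a rate.

In episodic RL, the Uniform-PAC framework of Dann et al. (2017) joins the two kinds of guarantee by counting mistakes at all accuracies simultaneously. They left the infinite-horizon case, including its relation to regret, for future work. Without episodes, an agent is also judged in the middle of an exploratory excursion, and an infinite class can require infinitely many excursions. This leads to our question:

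> *How quickly can one agent converge to optimal behavior in every environment of a countable class? In particular, can it be Uniform-PAC?*

We settle both parts. The optimal mistake count is quasi-polynomial in $1/\varepsilon$, and we identify the leading constant in its exponent. The upper bound is attained by **A**nnealed **R**egularized **O**ptimism (ARO), which takes neither an accuracy nor a confidence level as input. Table 1 compares the guarantees.

The design adapts an idea of Kitamura et al. (2024). They remove oscillation in episodic constrained Markov decision processes (MDPs) by combining optimism with a regularized Lagrange function whose regularization vanishes on a tuned schedule. In our problem, the agent oscillates between exploiting and testing hypotheses, and the optimal rate comes from choosing the right schedule.

## 2 Preliminary

We write $(x)_+=\max\{x,0\}$. For distributions $P,Q$ on a finite set, let $Pf=\sum_oP(o)f(o)$, and let $\mathrm{hel}(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ be the squared Hellinger distance. Fix $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$ and $\kappa=\ln(1/\gamma)$.

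**General Environments.** Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and percepts, and let $r:\mathcal O\to[0,1]$ be the reward. The history at time $t$ is $h_t=a_1o_1\cdots a_{t-1}o_{t-1}$. An environment $\nu$ assigns a distribution $\nu(\cdot\mid h,a)$ on $\mathcal O$ to every history and action.

**Policies and Value Functions.** A policy $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on $\mathcal A$ to every history. Together with $\nu$, it induces a law $\mathbb P_\nu$ on infinite histories. Its value is
$$V^\pi_\nu(h_t)=(1-\gamma)\,\mathbb E_\nu\Big[\sum_{s\ge0}\gamma^s r(o_{t+s})\,\Big|\,h_t\Big]\in[0,1].$$
The kernels define this at every history, including those of probability zero. The optimal values satisfy $V^\star_\nu(h)=\max_aQ^\star_\nu(h,a)$, where
$$Q^\star_\nu(h,a)=\sum_o\nu(o\mid h,a)\big[(1-\gamma)r(o)+\gamma V^\star_\nu(hao)\big].$$

### 2.1 Learning Problem Setup

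The agent knows a class $\{\nu_1,\nu_2,\dots\}$ and interacts with an unknown member $\mu=\nu_i$. We make no further assumption.

Let $w_j=1/(j(j+1))$, and let $L_j(h_t)=\prod_{s<t}\nu_j(o_s\mid h_s,a_s)$. The Bayes mixture is the environment
$$\xi(o\mid h,a)=\frac{\sum_jw_jL_j(h)\nu_j(o\mid h,a)}{\sum_jw_jL_j(h)},$$
defined arbitrarily where the denominator vanishes. For every policy, $\mathbb P_\xi=\sum_jw_j\mathbb P_{\nu_j}\ge w_i\mathbb P_\mu$. We fix an optimal action $a^j(h)$ for each $\nu_j$, and an optimal action $a^0(h)$ for $\xi$.

### 2.2 Performance Measure

Following Kakade (2003) and Lattimore et al. (2013), define the optimality gap and the mistake count by
$$\Delta_t=V^\star_\mu(h_t)-V^\pi_\mu(h_t),\qquad N_\varepsilon=\sum_{t\ge1}\mathbf 1\{\Delta_t>\varepsilon\}.$$
The regret is $\sum_{t\le T}\Delta_t$. Strong asymptotic optimality means that, almost surely, $N_\varepsilon<\infty$ for all $\varepsilon>0$. Counting mistakes is a suitable way to quantify it, because an environment can postpone its first nontrivial decision for arbitrarily long.

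**Definition 2.1.** An agent has the *uniform mistake bound* $F$ at confidence $\delta$ if, for every $i$,
$$\mathbb P_{\nu_i}\big(N_\varepsilon\le F(i,\varepsilon)\text{ for all }\varepsilon\in(0,1]\big)\ge1-\delta.$$
It is *Uniform-PAC* if each $F(i,\cdot)$ is polynomial in $1/\varepsilon$. The *mistake exponent* of a run is
$$\Gamma=\limsup_{\varepsilon\downarrow0}\frac{\ln(1+N_\varepsilon)}{\ln^2(1/\varepsilon)}.$$

We allow the degree and coefficients of the polynomial to depend on the environment, which only strengthens our impossibility result. Any polynomial bound gives $\Gamma=0$.

## 3 The ARO Algorithm

ARO combines three techniques: (i) a regularized Lagrange function that decides whether to continue exploring, (ii) a time-uniform evidence clock for each environment, and (iii) an annealing schedule for the regularization. They correspond to the three components of Kitamura et al. (2024), although our proofs use none of their results.

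For each $j$, define the *promise* and the *cost*
$$x_j(h)=\big(V^\star_{\nu_j}(h)-V^\star_\xi(h)\big)_+,\qquad c_j(h)=V^\star_\xi(h)-Q^\star_\xi(h,a^j(h)).$$
The promise is the extra value available if $\nu_j$ is true. The cost is what the mixture expects to lose by taking the action that $\nu_j$ recommends.

**Regularized Lagrange Function.** An agent testing $\nu_j$ takes $a^j(h)$ with probability $p$ and otherwise abandons the test. We want $p$ close to one, subject to a small expected cost $pc_j$. With a relative-entropy penalty and multiplier $1/\tau_j$, this gives
$$p_j=\arg\min_{p\in(0,1]}\Big\{p-1-\ln p+\frac{pc_j}{\tau_j}\Big\}=\frac{\tau_j}{\tau_j+c_j},\qquad\text{so that}\qquad p_jc_j=\tau_j(1-p_j).\tag{1}$$
This is inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), used as a stopping rule. A test is abandoned at most once, so its total expected cost at a constant coefficient $\tau$ is at most $\tau$.

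**Evidence Clock.** Define
$$g_j(h,a)=\mathrm{hel}\big(\nu_j(\cdot\mid h,a),\xi(\cdot\mid h,a)\big),\qquad \sigma_j(h)=\sum_a\pi(a\mid h)g_j(h,a).$$
The clock of $\nu_j$ is $S_j(h_t)=\sum_{s<t}\sigma_j(h_s)$, and its *stage* is $n_j(h)=1+\lfloor S_j(h)\rfloor$. A clock advances only when the agent's actions can distinguish $\nu_j$ from the mixture. The clock of the true environment stays bounded almost surely (Lemma C.2). These clocks replace the episode counter, which has no analogue here.

**Annealing the Regularization.** We generate the coefficients from potential functions.

**Definition 3.1.** A function $\Phi:[0,2]\to[0,\infty)$ is *admissible* if:

1. $\Phi$ is convex, $\Phi(0)=0$, and $\Phi$ is positive and differentiable on $(0,2]$;
2. $\Phi(x)/x^3$ is nondecreasing;
3. $\sqrt\Phi$ is 1-Lipschitz.

In particular, $\Phi'>0$ on $(0,2]$ and $\Phi(x)\le x^2$. Given admissible $\Phi_1,\Phi_2,\dots$, we set
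$$\tau_j(h)=\mathsf T_{j\,n_j(h)}\big(x_j(h)\big),\qquad\text{where}\qquad \mathsf T_k(x)=\frac{4\Phi_k(x)}{\Phi_k'(x/\gamma)}.\tag{2}$$
When $x_j(h)=0$, we set $\tau_j=p_j=0$. For the potentials used below, $\mathsf T_k\to0$ uniformly on $(0,1]$. The regularization therefore vanishes as an environment's index or clock grows.

**Algorithm 1 (ARO).** The input is a sequence of admissible potentials. Initialize $m_j=w_j$ and $S_j=0$. At each history $h$:

1. Compute $\tau_j$ and $p_j$ from (2) and (1).
2. Draw an action from
$$\pi(a\mid h)=\sum_jm_jp_j\mathbf 1\{a=a^j(h)\}+\Big(1-\sum_jm_jp_j\Big)\mathbf 1\{a=a^0(h)\}.$$
3. Observe $o$, advance the clocks, and update the weights, with $0/0=0$:
$$m_j(hao)=(1-\gamma)w_j+\gamma\,\frac{m_j(h)p_j(h)\mathbf 1\{a=a^j(h)\}}{\pi(a\mid h)}.\tag{3}$$

Update (3) preserves $\bar m:=\sum_jm_j\le1$, so $\pi$ is a well-defined function of the history. To interpret it, imagine that after each step, with probability $1-\gamma$, the agent starts a new test of an environment drawn from $w$. Then $m_j(h)$ is the conditional probability that a test of $\nu_j$ is in progress. The update has the form of fixed share (Herbster & Warmuth, 1998).

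## 4 Uniform Mistake Analysis

For $\eta>0$, let
$$\phi_k(\eta)=\inf\{\Phi_k(x):x\in(0,1],\ \mathsf T_k(x)>\eta\},\qquad W(\eta)=\sum_{k\ge1}\frac{k^2}{\phi_k(\eta)},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$.

**Theorem 4.1.** *Let $\mu=\nu_i$, $\delta\in(0,1]$, and $\ell=2\ln(6/(w_i\delta))$. With probability at least $1-\delta$, ARO satisfies, for all $\varepsilon\in(0,1]$,*
$$N_\varepsilon\le\underbrace{7H^3\ell^2i^3\sum_{1\le n\le\ell}\frac1{\Phi_{in}(\varepsilon/10)}}_{\mathrm{(i)}}+\underbrace{\frac{120H^3\ell}{\varepsilon}\,W(\varepsilon/10)}_{\mathrm{(ii)}}.$$

The proof is in Appendix D. Term (i) accounts for the time needed to test the true environment. Term (ii) accounts for the mistakes caused by testing. Faster annealing slows the first process but leaves fewer tests costly enough to enter the second. Appendix E derives the following two instances.

The first uses the classical deformed exponential $G(z)=\sum_{n\ge0}\gamma^{n(n-1)/2}z^n/n!$.

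**Corollary 4.2 (Explicit bound).** *Let $\lambda_k>0$ solve $G(2\lambda_k)=8k$, and let $\Phi_k(x)=x^3G(\lambda_kx)/(2048k^3)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,*
$$N_\varepsilon\le CH^3\Big(\frac{i^6\ell^6}{\varepsilon^3}+\frac{\ell}{\varepsilon^4}\,G(80/\varepsilon)^6\Big).$$
*Moreover, $\ln G(z)\le\min\{z,\ 1+(\ln z+\kappa/2)^2/(2\kappa)\}$.*

This bound is polynomial in $i$, $H$, and $\ln(1/\delta)$. It does not depend on the numbers of actions and percepts. The second instance optimizes the dependence on $\varepsilon$.

**Corollary 4.3 (Sharp exponent).** *Let $\Phi_k(x)=\exp\big(-(k+3)(\ln(2e/x))^{2-1/k}\big)$, with $\Phi_k(0)=0$. In every environment of every countable class, ARO almost surely satisfies*
$$\Gamma\le\frac1{8\ln(1/\gamma)}.$$

No agent can guarantee a smaller exponent.

**Theorem 4.4 (Lower bound).** *There is a countable class with two actions and two percepts such that every policy satisfies*
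$$\mathbb P_\mu\Big(\Gamma\ge\frac1{8\ln(1/\gamma)}\Big)\ge\frac13$$
*for some $\mu$ in the class. Its members are computable when $\gamma$ is rational. In particular, no agent is Uniform-PAC on this class for any $\delta<1/3$.*

The proof is in Appendix F. The constant arises as follows. In the hard class, exploring $s$ steps before the outcome of a test costs about $\gamma^s$. Doing so with probability $\gamma^s$ creates a gap $\varepsilon\approx\gamma^{2s}$. At these probabilities, finishing the test takes about $\gamma^{-s^2/2}=\exp(\ln^2(1/\varepsilon)/(8\kappa))$ attempts.

The obstruction disappears if the class is finite or if only regret is measured. Appendix G proves the following.

**Theorem 4.5.** *With suitable parameters, the optimistic agent of Appendix B has these guarantees, where $C$ is an absolute constant.*

1. *For a class of size $M$, with probability at least $1-\delta$, we have $N_\varepsilon\le CMH\varepsilon^{-2}\ln(4M/\delta)$ for all $\varepsilon\in(0,1]$.*
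2. *For a countable class, almost surely, $\sum_{t\le T}\Delta_t\le C\sqrt{HT}\ln T$ for all sufficiently large $T$.*

## 5 Conclusion

We determined the optimal rate of strong asymptotic optimality over countable classes: the best mistake exponent is exactly $1/(8\ln(1/\gamma))$. This also answers the infinite-horizon question of Dann et al. (2017) for general discounted environments. Finite classes admit Uniform-PAC agents. Countable classes admit $\widetilde O(\sqrt T)$ regret, but can force a super-polynomial number of mistakes.

**Limitation and Future Work.** ARO uses exact optimal values for infinitely many environments, so our guarantees are statistical and say nothing about computation. The two corollaries use different potentials, and we do not claim optimal dependence on $i$ or optimal lower-order terms. As usual in this setting, $\Delta_t$ compares values at the history actually reached, so it does not rule out irreversible losses. Other discount sequences, and a characterization of the infinite classes with polynomial bounds, remain open.

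## A Related Work

**Asymptotic Optimality in General RL.** The Bayes-optimal agent can stop exploring too early (Orseau, 2013). BayesExp (Lattimore, 2013) and Thompson sampling (Leike et al., 2016) commit to exploratory policies for many steps, and obtain convergence on average and in mean, respectively. The closest work is Cohen et al. (2019). Their agent randomizes between Bayes-optimal actions and information-seeking expeditions that may be interrupted, and we borrow this architecture. The cost-dependent interruption rule, its schedule, and the rate analysis are our additions. Allowing constants to depend on the environment follows the viewpoint of Bousquet et al. (2021).

**Mistake Bounds.** Uniform-PAC guarantees have been developed for episodic RL with function approximation (He et al., 2021; Wu et al., 2023; Ke et al., 2026), and strengthened to a bound for every episode (Liu et al., 2024). Kitamura et al. (2024) treat constrained MDPs, building on the regularized Lagrange function of Ding et al. (2023). These works evaluate a policy at the start of an episode. For finite MDPs without resets, there are fixed-accuracy bounds (Lattimore & Hutter, 2012; Zhang et al., 2021) and regret bounds (Zamir et al., 2026). For finite classes of general environments, Theorem 4.5 improves on Lattimore et al. (2013) by covering all accuracies at once and removing the logarithmic factors in $H$ and $1/\varepsilon$.

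## B Naive Optimism for General RL

The following is a variant of the optimistic agent of Sunehag & Hutter (2015). Given nondecreasing deterministic sequences $M_t$ and $B_t$, let
$$\mathcal C_t=\{j\le M_t:S_j(h_t)\le B_t\},\qquad U_t=\max_{j\in\mathcal C_t}V^\star_{\nu_j}(h_t).$$
The agent plays $a^{j_t}(h_t)$, where $j_t$ is the smallest maximizer. If $\mathcal C_t$ is empty, it sets $U_t=0$ and plays $a^0(h_t)$. The clocks are computed with this agent's own policy.

For a class of size $M$, repeat the last environment to define $\xi$, and take $M_t=M$ and $B_t=2\ln(4M/\delta)$. For a countable class, take $M_t=B_t=\lceil\ln(t+1)\rceil$.

**Challenge towards a Uniform Mistake Bound.** With a countable class, this agent may follow each newly admitted environment until it is refuted. Such tests are rare enough for small regret, but each can produce a constant gap. The regularization in ARO makes these gaps vanish.

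## C Useful Lemmas

We use Ville's inequality: a nonnegative supermartingale $(Z_t)$ satisfies $\mathbb P(\sup_tZ_t\ge z)\le\mathbb E[Z_1]/z$.

**Lemma C.1.** *For $f$ with values in $[0,1]$ and $g=\mathrm{hel}(P,Q)$,*
$$|Pf-Qf|\le\sqrt g\qquad\text{and}\qquad|Pf-Qf|\le g+2\sqrt{g\operatorname{Var}_Qf}.$$

*Proof.* By Cauchy–Schwarz, $\frac12\sum|P-Q|\le\frac12\sqrt g\,\big(\sum(\sqrt P+\sqrt Q)^2\big)^{1/2}\le\sqrt g$. For the second claim, sum $f-Qf$ against
$$P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$$
and apply Cauchy–Schwarz to the last term. ∎

The next bound is standard in universal prediction (see Hutter & Muchnik, 2007).

**Lemma C.2.** *For any policy, with $\mathbb P_\mu$-probability at least $1-\delta$, we have $\sup_tS_i(h_t)\le\ln(1/w_i)+2\ln(1/\delta)$.*

*Proof.* Let
$$R_t=\prod_{s<t}\frac{\xi(o_s\mid h_s,a_s)}{\mu(o_s\mid h_s,a_s)}=\frac{\sum_jw_jL_j(h_t)}{L_i(h_t)}\ge w_i.$$
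Then $\mathbb E_\mu[\sqrt{R_{t+1}/R_t}\mid h_t]=1-\sigma_i(h_t)/2\le e^{-\sigma_i(h_t)/2}$. Hence $\sqrt{R_t}\,e^{S_i(h_t)/2}$ is a supermartingale starting at one, and Ville's inequality gives the claim. ∎

For a process $D_t\in[0,1]$ adapted to the histories, define its *deficit* under a given law by
$$b_t(D)=\big(D_t-\gamma\,\mathbb E[D_{t+1}\mid h_t]\big)_+.$$

**Lemma C.3 (Deficits to sums).** *Under that law, with probability at least $1-\delta$, for all $T\le\infty$,*
$$\sum_{t\le T}D_t\le H\Big(4\sum_{t\le T}b_t(D)+2\ln\frac2\delta\Big).$$

*Proof.* Write $b_t=b_t(D)$. Since $D_t-b_t\ge0$ and $1/\gamma\ge2-\gamma$,
$$\mathbb E[D_{t+1}\mid h_t]\ge(2-\gamma)(D_t-b_t)\ge D_t+D_t/H-2b_t.$$
Using $1\le2-D_t\le2$, we obtain
$$\mathbb E[2-D_{t+1}\mid h_t]\le(2-D_t)\Big(1-\frac{D_t}{2H}+2b_t\Big).$$
Therefore $(2-D_t)\exp\big(\sum_{s<t}(D_s/(2H)-2b_s)\big)$ is a nonnegative supermartingale with initial value at most 2. Apply Ville's inequality and use $2-D_t\ge1$. ∎

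## D Proofs for Theorem 4.1

In this section, $\pi$ is ARO, $\mathbb E_t=\mathbb E_\xi[\,\cdot\mid h_t]$, and deficits are taken under $\mathbb P_\xi$. Note that $H\ge2$ and $\ell\ge4$.

### D.1 Failure Events and Their Probabilities

For $j,n\ge1$ and $\eta\in\{\frac12,\frac14,\dots\}$, define the $[0,1]$-valued processes
$$D^{j,n}_t=m_j(h_t)\,\Phi_{jn}(x_j(h_t))\,\mathbf 1\{n_j(h_t)=n\},$$
$$D^\eta_t=\big(V^\star_\xi(h_t)-V^\pi_\mu(h_t)-\eta\bar m(h_t)-2\eta\big)_+.$$

**Lemma D.1.** *With $\mathbb P_\mu$-probability at least $1-\delta$, the following hold for all $j,n,\eta$:*
$$\sup_tS_i(h_t)\le\ell-1,\tag{4}$$
$$\sum_tD^{j,n}_t\le H\Big(4\sum_tb_t(D^{j,n})+\ell+4jn\Big),\tag{5}$$
$$\sum_tD^\eta_t\le H\Big(4\sum_tb_t(D^\eta)+\ell+2/\eta\Big).\tag{6}$$

*Proof.* Lemma C.2 with failure probability $\delta/3$ gives (4).

For (5), apply Lemma C.3 with failure probability $w_i\delta w_jw_n/3$, and use $2\ln(1/(w_jw_n))\le4\ln(2jn)\le4jn$. For (6), apply it with failure probability $w_i\delta\eta/3$.

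The failures of (5) and (6) have total $\mathbb P_\xi$-probability at most $2w_i\delta/3$. Since $\mathbb P_\xi\ge w_i\mathbb P_\mu$, their $\mathbb P_\mu$-probability is at most $2\delta/3$. ∎

We call the event in Lemma D.1 the *good event*.

### D.2 Bounds for the Promise

The central observation is that paying a cost without receiving evidence must increase the expected promise. The schedule (2) is chosen so that the resulting growth in potential compensates for the chance of abandoning the test.

**Lemma D.2.** *Fix $h$ and $j$. Let $a=a^j(h)$ and $\Phi=\Phi_{j\,n_j(h)}$. Then*
$$\Phi(x_j(h))\le p_j(h)\Big[Hg_j(h,a)+\gamma^2\sum_o\xi(o\mid h,a)\,\Phi(x_j(hao))\Big].$$

*Proof.* We drop the index $j$ and the argument $h$. The case $x=0$ is immediate, so assume $x>0$. Put $\bar x=\sum_o\xi(o\mid h,a)x_j(hao)$.

We have $x+c=Q^\star_{\nu_j}(h,a)-Q^\star_\xi(h,a)\le1$. Applying Lemma C.1 to $f(o)=(1-\gamma)r(o)+\gamma V^\star_{\nu_j}(hao)$ gives
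$$x+c\le\sqrt g+\gamma\bar x.\tag{7}$$

Let $y=(x+c)/\gamma\le2$. Convexity, condition 2 of Definition 3.1, and $\gamma^2\ge1/4$ give
$$\gamma^3\Phi(y)\ge\gamma^3\Phi(x/\gamma)+\gamma^2c\,\Phi'(x/\gamma)\ge\Phi(x)\Big(1+\frac c\tau\Big)=\frac{\Phi(x)}p.$$

On the other hand, $\sqrt\Phi$ is increasing and 1-Lipschitz, so (7) implies $\sqrt{\Phi(y)}\le\sqrt{\Phi(\bar x)}+\sqrt g/\gamma$. The inequality $(u+v)^2\le u^2/\gamma+Hv^2$ then yields
$$\gamma^3\Phi(y)\le\gamma^2\Phi(\bar x)+Hg.$$
Combine the last two displays and apply Jensen's inequality to $\Phi(\bar x)$. ∎

**Lemma D.3.** *On the good event, $\sum_tD^{j,n}_t\le3H^2\ell jn$ for all $j,n$.*

*Proof.* The times with $n_j(h_t)=n$ form an interval, and $n_j(h_{t+1})$ is determined by $h_t$. The deficit is zero outside this interval. It is at most one at the interval's last time, if there is one.

Consider any other time in the interval. Write $h=h_t$ and $a=a^j(h)$. The algorithm ensures
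$$\pi(a\mid h)\ge m_j(h)p_j(h),\qquad \pi(a\mid h)\,m_j(hao)\ge\gamma m_j(h)p_j(h).$$
Multiplying Lemma D.2 by $m_j(h)$ therefore gives
$$D^{j,n}_t\le H\sigma_j(h_t)+\gamma\,\mathbb E_tD^{j,n}_{t+1}.$$
The increments $\sigma_j(h_t)$ at these times sum to at most one, because the clock remains in $[n-1,n)$. Thus the total deficit is at most $H+1$. By (5),
$$\sum_tD^{j,n}_t\le H(4H+4+\ell+4jn)\le3H^2\ell jn.\qquad∎$$

### D.3 Exploration Cost Analysis

**Lemma D.4.** *On the good event, for every $\eta\in\{\frac12,\frac14,\dots\}$,*
$$\sum_tD^\eta_t\le\frac{2H^2\ell}\eta+12H^3\ell\,W(\eta).$$

*Proof.* Let $Y_t=V^\star_\xi(h_t)-V^\pi_\mu(h_t)$ and $\bar m_t=\bar m(h_t)$. Other quantities are evaluated at $h_t$. By the definition of $\pi$,
$$V^\star_\xi(h_t)=\sum_jm_jp_jc_j+\mathbb E_t\big[(1-\gamma)r(o_t)+\gamma V^\star_\xi(h_{t+1})\big].$$
By Lemma C.1 and Jensen's inequality over actions,
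$$V^\pi_\mu(h_t)\ge\mathbb E_t\big[(1-\gamma)r(o_t)+\gamma V^\pi_\mu(h_{t+1})\big]-\sqrt{\sigma_i}.$$
Subtract, and use $\sqrt{\sigma_i}\le(1-\gamma)\eta+H\sigma_i/(4\eta)$, to get
$$Y_t\le\sum_jm_jp_jc_j+(1-\gamma)\eta+\frac{H\sigma_i}{4\eta}+\gamma\,\mathbb E_tY_{t+1}.\tag{8}$$

Let $A_t=\sum_jm_j\mathbf 1\{\tau_j>\eta\}$. From (1) and $p_jc_j\le1$,
$$\sum_jm_jp_jc_j\le A_t+\eta\sum_jm_j(1-p_j).$$
Update (3) gives $\mathbb E_t\bar m_{t+1}=(1-\gamma)+\gamma\sum_jm_jp_j$, and hence
$$\sum_jm_j(1-p_j)\le\bar m_t-\gamma\,\mathbb E_t\bar m_{t+1}+(1-\gamma).$$
Substituting both bounds into (8),
$$Y_t-\eta\bar m_t-2\eta\le A_t+\frac{H\sigma_i}{4\eta}+\gamma\,\mathbb E_t\big[Y_{t+1}-\eta\bar m_{t+1}-2\eta\big].$$
Taking positive parts shows that $b_t(D^\eta)\le A_t+H\sigma_i(h_t)/(4\eta)$.

If $n_j(h_t)=n$ and $\tau_j>\eta$, then $\Phi_{jn}(x_j)\ge\phi_{jn}(\eta)$. At most $k$ pairs $(j,n)$ have product $k$, so Lemma D.3 gives
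$$\sum_tA_t\le\sum_{j,n}\frac{\sum_tD^{j,n}_t}{\phi_{jn}(\eta)}\le3H^2\ell\,W(\eta).$$
Also, $\sum_t\sigma_i(h_t)\le\ell$ by (4). Insert these bounds into (6), and use $\ell+2/\eta\le H\ell/\eta$. ∎

### D.4 Proof of Theorem 4.1

Work on the good event. Given $\varepsilon\in(0,1]$, choose a power of two $\eta\in(\varepsilon/10,\varepsilon/5]$. Since $\bar m\le1$,
$$\Delta_t\le x_i(h_t)+D^\eta_t+3\eta.$$
Thus $\Delta_t>\varepsilon$ requires $x_i(h_t)>\eta$ or $D^\eta_t>\eta$.

By (4), $n_i(h_t)\le\ell$ at all times. By (3) and the initialization, $m_i(h_t)\ge w_i/H\ge1/(2Hi^2)$. Lemma D.3 therefore gives
$$\#\{t:x_i(h_t)>\eta\}\le\sum_{n\le\ell}\frac{2Hi^2\cdot3H^2\ell in}{\Phi_{in}(\eta)}\le6H^3\ell^2i^3\sum_{n\le\ell}\frac1{\Phi_{in}(\eta)}.$$
Lemma D.4 gives
$$\#\{t:D^\eta_t>\eta\}\le\frac{2H^2\ell}{\eta^2}+\frac{12H^3\ell\,W(\eta)}\eta.$$
Because $\Phi_i(\eta)\le\eta^2$, the first term on the right is at most $H^3\ell^2i^3/\Phi_i(\eta)$. Add the two counts. The theorem follows because each $\Phi_k$ is increasing, $W$ is nonincreasing, and $\eta>\varepsilon/10$. ∎

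## E Proofs of the Corollaries

### E.1 Proof of Corollary 4.2

Termwise differentiation gives $G'(z)=G(\gamma z)$. For $z\ge0$, we have $1+z\le G(z)\le e^z$. Maximizing $n\ln z-\kappa n(n-1)/2$ over real $n$, and using $\sum_n1/n!=e$, gives the other stated bound on $\ln G$.

*Admissibility.* The function $\Phi_k$ is a power series with nonnegative coefficients whose first term has degree three. This proves conditions 1 and 2. Further, $\Phi_k'/\Phi_k\le3/x+\lambda_k$ and $1+2\lambda_k\le8k$. On $(0,2]$, it follows that
$$(\sqrt{\Phi_k})'\le\frac12\sqrt{\frac{8k}{2048k^3}}\,\big(3x^{1/2}+\lambda_kx^{3/2}\big)\le\frac{\sqrt2\,(3+2\lambda_k)}{32k}<1.$$

*Term (i).* We have $\Phi_k(x)\ge x^3/(2048k^3)$, so this term is at most an absolute constant times $H^3i^6\ell^6\varepsilon^{-3}$.

*Term (ii).* The identity $G'(z)=G(\gamma z)$ gives $\Phi_k'(x/\gamma)\ge(3/x+\lambda_k)\Phi_k(x)$. Hence $\mathsf T_k(x)>\eta$ implies both $x>3\eta/4$ and $\lambda_k<4/\eta$. The latter gives $k\le G(8/\eta)$. Therefore
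$$W(\eta)\le\sum_{k\le G(8/\eta)}2048\,k^5\Big(\frac4{3\eta}\Big)^3\le 2048\Big(\frac4{3\eta}\Big)^3G(8/\eta)^6.$$
Set $\eta=\varepsilon/10$ to conclude. ∎

### E.2 Proof of Corollary 4.3

Write $\Phi_k(x)=e^{-f(z)}$, where $z=\ln(2e/x)\ge1$, $f(z)=(k+3)z^\rho$, and $\rho=2-1/k\in[1,2)$. On $[1,\infty)$,
$$f'\ge k+3\ge4,\qquad 0\le f''\le f',\qquad f\ge4z,\qquad f'\le2f.$$

*Admissibility.* We have $x\Phi_k'/\Phi_k=f'\ge3$ and $x^2\Phi_k''/\Phi_k=(f')^2-f'-f''\ge0$. Also, $\Phi_k(x)\to0$ as $x\downarrow0$. Finally,
$$(\sqrt{\Phi_k})'=\frac{f'e^{z-f/2}}{4e}\le\frac{fe^{-f/4}}{2e}\le\frac2{e^2}<1.$$

*Term (i).* For fixed $i$ and $\delta$, only finitely many indices $k$ occur, and each has $\rho<2$. The logarithm of this term is therefore $o(\ln^2(1/\varepsilon))$.

*Term (ii).* For $x\le1$, put $u=z-\kappa\ge1$. Convexity of $f$ gives
$$\mathsf T_k(x)=\frac{4x}{\gamma f'(u)}\,e^{-(f(z)-f(u))}\le2x\,e^{-\kappa f'(u)}=4e\cdot e^{-z-\kappa f'(u)}.$$
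Suppose $\mathsf T_k(x)>\eta$, and let $v=\ln(4e/\eta)$. Then
$$z+\kappa f'(u)<v.\tag{9}$$
In particular, $k<v/\kappa$ and $f(z)\le(k+3)v^{2-1/k}$. By (9) and the AM–GM inequality,
$$f(u)=\frac{uf'(u)}\rho\le\frac{v^2}{4\rho\kappa}.$$
Since $z\le2u$, we also have $f(z)-f(u)\le\kappa f'(z)\le2\kappa f'(u)\le2v$.

Fix $k_0$, and treat $k\le k_0$ and $k>k_0$ separately. For $v\ge1$, the bounds above give
$$W(\eta)\le\Big(\frac v\kappa\Big)^3\exp\Big(\max\Big\{(k_0+3)v^{2-1/k_0},\ \frac{v^2}{4(2-1/k_0)\kappa}+2v\Big\}\Big).$$
On the event of Theorem 4.1, this implies $\Gamma\le1/(4(2-1/k_0)\kappa)$ for every $k_0$. Hence $\Gamma\le1/(8\kappa)$ with probability at least $1-\delta$. ARO does not depend on $\delta$, so the bound holds almost surely. ∎

## F Proof of Theorem 4.4

**Environment Construction.** Let $\mathcal A=\mathcal O=\{0,1\}$ and $r(o)=o$. Time is divided into rounds. For $d=1,2,\dots$, there are $T_d=\lceil\gamma^{-d^2/4}\rceil$ consecutive rounds of depth $d$.

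A round of depth $d$ has $d$ decision steps, with *heights* $d,d-1,\dots,1$, followed by one payment step. The percept is 0 at every decision step, and the action at the payment step is ignored. Let $u_s$ be the action at height $s$. The round is *completed* if every $u_s$ equals 1.

In $\nu_1$, the payment percept is 1 with probability
$$\frac12-\sum_{s=1}^d\alpha_su_s,\qquad\text{where}\qquad\alpha_s=\frac1{2s(s+1)}.$$
For $i\ge2$, the environment $\nu_i$ is the same, except that a completed round whose number is at least $i$ pays 1 with certainty. These environments are computable for rational $\gamma$.

Fix any policy $\pi$. Let $\mathcal G$ be the event that the mistake exponent, measured in $\nu_1$, is less than $1/(8\kappa)$.

**Step 1: On $\mathcal G$, only finitely many rounds are completed.** Call a decision step of height $s$ *bold* if $\pi(1\mid h)>\gamma^s$, and *timid* otherwise. In $\nu_1$, action 0 is optimal, and
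$$V^\star_{\nu_1}(h)-Q^\star_{\nu_1}(h,1)=(1-\gamma)\gamma^s\alpha_s.$$
Since $V^\pi_{\nu_1}(h)\le\sum_a\pi(a\mid h)Q^\star_{\nu_1}(h,a)$, a bold step has gap greater than
$$\varepsilon_s=(1-\gamma)\gamma^{2s}\alpha_s.$$
There are thus at most $N_{\varepsilon_s}$ bold steps of height $s$.

We have $\ln(1/\varepsilon_s)=(2+o(1))\kappa s$. Consequently, on $\mathcal G$ there are an integer $A$ and a rational $\theta\in(0,1)$ such that
$$N_{\varepsilon_s}\le A\gamma^{-\theta s^2/2}\quad\text{for all }s.\tag{10}$$

Fix a deterministic pair $(A,\theta)$. Let $E_{s,m}$ be the event that the $m$-th bold step of height $s$ exists, and that the following $s-1$ decision steps are all timid and all use action 1. The time of that bold step is a stopping time. Successive conditioning gives
$$\mathbb P_{\nu_1}(E_{s,m})\le\prod_{s'=1}^{s-1}\gamma^{s'}=\gamma^{s(s-1)/2}.$$
Likewise, a given round of depth $d$ is completed with no bold step with probability at most $\gamma^{d(d+1)/2}$. Now
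$$\sum_sA\gamma^{-\theta s^2/2}\gamma^{s(s-1)/2}+\sum_dT_d\gamma^{d(d+1)/2}<\infty.$$
By the Borel–Cantelli lemma, almost surely only finitely many rounds are completed with no bold step, and only finitely many events $E_{s,m}$ with $m\le A\gamma^{-\theta s^2/2}$ occur.

Every other completed round has a last bold step, which makes one event $E_{s,m}$ occur. Distinct rounds give distinct pairs $(s,m)$, and under (10) these pairs lie in the range above. There are countably many choices of $(A,\theta)$, so the claim holds $\mathbb P_{\nu_1}$-almost surely on $\mathcal G$.

**Step 2: Unfinished rounds are mistakes in $\nu_i$.** Let $q_n$ be the conditional probability of completing round $n$, given the history at its start. It is the same function of the history in every environment, because percepts at decision steps are always 0.

We use Lévy's extension of the Borel–Cantelli lemma: almost surely, adapted events occur finitely often if and only if their successive conditional probabilities have a finite sum. With Step 1, it shows that $q_n\to0$ almost surely on $\mathcal G$. Define
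$$\mathcal Z_i=\{\text{for every }n\ge i,\text{ round }n\text{ is not completed and }q_n<1/2\}.$$
These events increase with $i$, and $\lim_i\mathbb P_{\nu_1}(\mathcal Z_i)\ge\mathbb P_{\nu_1}(\mathcal G)$. The environments $\nu_1$ and $\nu_i$ can be coupled to agree until a round numbered at least $i$ is completed. Hence $\mathbb P_{\nu_i}(\mathcal Z_i)=\mathbb P_{\nu_1}(\mathcal Z_i)$.

Let $i\ge2$, and consider the start of a round $n\ge i$ of depth $d$ in $\nu_i$. An optimal policy receives payment 1 in this and every later round. The expected payment of $\pi$ in this round is at most $q_n+(1-q_n)/2$. On $\mathcal Z_i$, the gap therefore exceeds
$$\varepsilon_d'=(1-\gamma)\gamma^d/4.$$
So $N_{\varepsilon_d'}\ge T_d$ for all large $d$, and the exponent measured in $\nu_i$ satisfies
$$\Gamma\ge\lim_{d\to\infty}\frac{\kappa d^2/4}{\ln^2(1/\varepsilon'_d)}=\frac1{4\kappa}.$$

**Step 3: Conclusion.** If $\mathbb P_{\nu_1}(\mathcal G)\le2/3$, take $\mu=\nu_1$. Otherwise, $\mathbb P_{\nu_i}(\mathcal Z_i)\ge1/3$ for some $i\ge2$, and we take $\mu=\nu_i$. ∎

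## G Proof of Theorem 4.5

Here $\pi$ is the optimistic agent, and deficits are taken under $\mathbb P_\mu$. The set $\mathcal C_{t+1}$ is determined by $h_t$. For $\lambda\in\{\frac12,\frac14,\dots\}$, put $\psi(u)=u+\lambda u^2$ and
$$D_t=\big(\psi(U_t)-V^\pi_\mu(h_t)-\lambda\big)_+\in[0,1].$$
Whenever $i\in\mathcal C_t$, we have $\Delta_t\le D_t+\lambda$.

Suppose $\mathcal C_{t+1}=\mathcal C_t\ne\emptyset$. Let $P$ and $Q$ be the laws of $o_t$ under $\nu_{j_t}$ and $\mu$, and let $f=(1-\gamma)r(o_t)+\gamma U_{t+1}$. The triangle inequality for the Hellinger distance gives
$$g:=\mathrm{hel}(P,Q)\le2\sigma_{j_t}(h_t)+2\sigma_i(h_t).$$
By the Bellman equation of $\nu_{j_t}$ and Lemma C.1,
$$U_t\le Pf\le Qf+\frac\lambda3\operatorname{Var}_Qf+\frac{4g}\lambda.$$
The function $\psi$ is increasing, convex, and 3-Lipschitz on $[0,1]$. It also satisfies $Q\psi(f)=\psi(Qf)+\lambda\operatorname{Var}_Qf$. Therefore
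$$\psi(U_t)\le Q\psi(f)+\frac{12g}\lambda\le(1-\gamma)(Qr+\lambda)+\gamma\,Q\psi(U_{t+1})+\frac{12g}\lambda.$$
Subtracting the Bellman equation of $V^\pi_\mu$ shows that $b_t(D)\le12g/\lambda$.

The deficit is zero if $\mathcal C_t$ is empty, and at most one if $\mathcal C_{t+1}\ne\mathcal C_t$. Let $K_T$ count the times $t\le T$ at which the set changes. An environment is selected only while its clock is at most $B_T$, and clock increments are at most 2. The selected increments $\sigma_{j_t}(h_t)$ up to time $T$ thus sum to at most $M_T(B_T+2)$.

Apply Lemma C.3 with failure probability $\lambda\delta/2$ for each $\lambda$. With probability at least $1-\delta/2$, for all $\lambda$ and $T$,
$$\sum_{t\le T}D_t\le H\Big(4K_T+\frac{96}\lambda\big(M_T(B_T+2)+\sup_tS_i(h_t)\big)+2\ln\frac4{\lambda\delta}\Big).\tag{11}$$

*Finite classes.* By Lemma C.2, with probability at least $1-\delta/2$ we have $\sup_tS_i(h_t)\le2\ln(4M/\delta)$, so $i\in\mathcal C_t$ for all $t$. Also, $K_T\le M$. The right side of (11) is then $O(HM\lambda^{-1}\ln(4M/\delta))$. Choose $\lambda\in(\varepsilon/4,\varepsilon/2]$. Every $\varepsilon$-mistake has $D_t>\varepsilon/2$, which proves the first claim.

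*Countable classes.* Almost surely, $\sup_tS_i(h_t)<\infty$, so $i\in\mathcal C_t$ from some finite time $t_0$ onward. While $(M_t,B_t)$ is constant, the set $\mathcal C_t$ can only shrink. Hence $K_T=O(\ln^2T)$. For large $T$, choose $\lambda$ within a factor of two of $\sqrt{H/T}\ln T$. Then (11) gives, for all sufficiently large $T$,
$$\sum_{t\le T}\Delta_t\le t_0+\lambda T+O\Big(\frac{H\ln^2T}\lambda\Big)\le C\sqrt{HT}\ln T.$$
This agent does not depend on $\delta$, so the second claim holds almost surely. ∎
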